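\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\E}{E}

\title{Optimal Poincar\'e and log-Sobolev bounds\\ for mixtures of two log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
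\maketitle

\begin{abstract}
Two probability measures on $\R^n$ are mixed with weights $p$ and $q=1-p$, and both $\chi^2$-distances between them are at most $\chi$. If the components have Poincar\'e constant at most one, Schlichting's theorem bounds that of the mixture by $1+pq\chi$. This bound is best possible in general. For log-concave components it is improved here to $\sqrt{1+3pq\chi}$, and the worst case over all dimensions is shown to be asymptotic to $\frac{\pi\sqrt6}{8}\sqrt{pq\chi}$ as $pq\chi\to\infty$. The asymptotic value is attained by two shifted Laplace measures. For log-concave components with log-Sobolev constant at most one, $p\le\frac12$ and $\chi\ge2$, the worst log-Sobolev constant of the mixture equals $\log(1/p)/\log(1+\log\chi/\sqrt{p\chi})$ up to universal factors. The matching examples are two-dimensional.
\end{abstract}

\noindent\textbf{Keywords:} Poincar\'e inequality; log-Sobolev inequality; mixture; log-concave measure; $\chi^2$-distance; Laplace measure.

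\section{Introduction}

Let $\mu_0$ and $\mu_1$ be mutually absolutely continuous probability measures on $\R^n$ with Lebesgue densities $g_0$ and $g_1$. For $p\in(0,1)$ and $q=1-p$, their mixture and its density are
\[
 \mu_p:=p\,\mu_0+q\,\mu_1,\qquad g_p:=p\,g_0+q\,g_1 .
\]
The likelihood ratio $L:=g_1/g_0$ gives rise to the two $\chi^2$-distances
\[
 \chi_0:=\var_{\mu_0}[L],\qquad \chi_1:=\var_{\mu_1}[1/L].
\]
The pair $(\mu_0,\mu_1)$ is called \emph{log-concave} if both densities are. This work determines how much of a functional inequality can be lost by mixing such a pair.

\begin{Definition}[$\PI(\varrho)$ and $\LSI(\alpha)$]
Write $\cE_\mu[f]:=\int|\nabla f|^2\dx\mu$. The conditions $\PI(\varrho)$ and $\LSI(\alpha)$ on a probability measure $\mu$ mean, respectively, that
\[
 \var_\mu[f]\le\frac1\varrho\,\cE_\mu[f]
 \qquad\text{and}\qquad
 \Ent_\mu[f^2]:=\int f^2\log\frac{f^2}{\int f^2\dx\mu}\dx\mu\le\frac2\alpha\,\cE_\mu[f]
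\]
for all bounded Lipschitz $f$, or equivalently for all locally Lipschitz $f\in L^2(\mu)$. The smallest admissible values of $1/\varrho$ and $1/\alpha$ are the \emph{Poincar\'e constant} $\CP(\mu)$ and the \emph{log-Sobolev constant} $\CLS(\mu)$.
\end{Definition}

Chafa\"i and Malrieu~\cite{CM} discovered that the two constants of a mixture can behave differently as $p\to0$. Schlichting~\cite{S} obtained bounds in every dimension in terms of the $\chi^2$-distances. If $\chi_0,\chi_1\le\chi$ and the components satisfy $\PI(1)$, respectively $\LSI(1)$, they give
\begin{equation}\label{e:old}
 \CP(\mu_p)\le1+pq\chi,\qquad \CLS(\mu_p)\le1+\lambda_p+pq\,\lambda_p\,\chi,\qquad
 \lambda_p:=\frac{\log p-\log q}{p-q},
\end{equation}
with $\lambda_{1/2}=2$. Chen, Chewi and Niles-Weed~\cite[Corollary 4]{CCN} later bounded $\CLS(\mu_p)$ uniformly in $p$, by a quantity of order $\chi\log\chi$ for large $\chi$. Sharper estimates exist when one component is Gaussian and the other is a log-Lipschitz tilt of it; see Vence-Nogueira~\cite[Proposition 4]{V}.

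The first bound in \eqref{e:old} cannot be lowered for any $p$ and $\chi$ (Section~\ref{s:neck}). However, the components showing this have a bottleneck of their own, whereas the Gaussian and uniform components in the examples of~\cite{CM,S} are log-concave. It turns out that log-concavity alone halves the power of $\chi$, and that no smaller power is possible. This appears not to have been observed before.

\begin{Definition}[Worst-case constants]
$\cP(p,\chi)$ is the supremum of $\CP(\mu_p)$ over all $n$ and all log-concave pairs on $\R^n$ with $\chi_0,\chi_1\le\chi$ whose components satisfy $\PI(1)$. Likewise, $\cS(p,\chi)$ is the supremum of $\CLS(\mu_p)$ when the components satisfy $\LSI(1)$.
\end{Definition}

The main results are
\begin{equation}\label{e:mainP}
 \cP(p,\chi)\le\sqrt{1+3pq\chi},\qquad
 \frac{\cP(p,\chi)}{\sqrt{pq\chi}}\longrightarrow\frac{\pi\sqrt6}{8}\quad\text{as }pq\chi\to\infty,
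\end{equation}
and, for all $p\in(0,1)$ and $\chi\ge2$,
\begin{equation}\label{e:mainS}
 \cS(p,\chi)\asymp\frac{\lambda_p}{\log\Bigl(1+\dfrac{\log\chi}{\sqrt{pq\chi}}\Bigr)} .
\end{equation}
Here $\lesssim$ and $\asymp$ hide universal constants only. Behind the first inequality in \eqref{e:mainP} lies an exact extremal property of Laplace measures, valid for all weights and also for $\chi_0\ne\chi_1$.

Section~\ref{s:PI} proves the upper bounds for the Poincar\'e constant, and Section~\ref{s:LSI} the one for the log-Sobolev constant. The matching lower bounds come from the examples of Section~\ref{s:ex}. The appendix supplies an isoperimetric estimate.

\section{Poincar\'e inequality}\label{s:PI}

From now on an index $0$, $1$ or $p$ on $\E$, $\var$, $\cov$, $\Ent$ and $\cE$ refers to $\mu_0$, $\mu_1$ or $\mu_p$. As in \cite{CM,S}, everything starts from
\begin{equation}\label{e:split}
 \var_p[f]=p\var_0[f]+q\var_1[f]+pq\,(\E_0[f]-\E_1[f])^2 .
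\end{equation}
In \cite{S} the mean-difference is written as a covariance under $\mu_0$ or $\mu_1$. Writing it as a covariance under $\mu_p$ loses nothing. This is the classical computation of the maximal correlation with a binary variable, cf.~\cite{W}; see~\cite{MR} for related bounds in terms of overlaps.

\begin{Lemma}[Comparison of variances]\label{l:K}
The smallest constant $K_p\ge1$ such that
\begin{equation}\label{e:K}
 \var_p[f]\le K_p\bigl(p\var_0[f]+q\var_1[f]\bigr)\qquad\text{for all }f\in L^2(\mu_p)
\end{equation}
is given by $1/K_p=\int g_0g_1/g_p\dx x$. In particular, $\CP(\mu_p)\le K_p\max_i\CP(\mu_i)$.
\end{Lemma}

\begin{proof}
The bounded function $h=(g_0-g_1)/g_p$ satisfies $\E_p[h]=0$ and $\cov_p[f,h]=\E_0[f]-\E_1[f]$. The identity $pq(g_0-g_1)^2=g_p(qg_0+pg_1)-g_0g_1$ gives $pq\var_p[h]=1-\int g_0g_1/g_p\dx x$. Now apply the Cauchy--Schwarz inequality to the last term of \eqref{e:split}. Equality holds for $f=h$.
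\end{proof}

All quantities of interest can be read off from the \emph{overlap function}
\[
 w(r):=\int\min\{rg_0,g_1\}\dx x=\E_0[\min\{r,L\}],\qquad r>0 .
\]
It is continuous and nondecreasing, $w(r)/r$ is nonincreasing, $0<w(r)\le\min\{r,1\}$, and $w(\infty)=1$. Exchanging the components replaces $w(r)$ by $r\,w(1/r)$. The formulas in the next lemma are instances of the integral representation of $f$-divergences, see~\cite{RW}.

\begin{Lemma}[Overlap function]\label{l:w}
For every pair,
\begin{equation}\label{e:rep}
 1+\chi_0=2\int_0^\infty(1-w(r))\dx r,\quad
 1+\chi_1=2\int_0^\infty\frac{r-w(r)}{r^3}\dx r,\quad
 \frac1{K_p}=\int_0^\infty\frac{2pq\,w(r)}{(p+qr)^3}\dx r .
\end{equation}
If the pair is log-concave, then $s\mapsto\log w(e^s)$ is concave on $\R$.
\end{Lemma}

\begin{proof}
The first formula follows from $1-w(r)=\E_0[(L-r)_+]$. The second follows from the first by exchanging the components and substituting $r\mapsto1/r$. For the third, take the $\mu_0$-mean of
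\[
 \int_0^\infty\frac{2pq\min\{r,L\}}{(p+qr)^3}\dx r=\int_0^L\frac{p}{(p+qr)^2}\dx r=\frac{L}{p+qL}.
\]
Finally, $(s,x)\mapsto\min\{e^sg_0(x),g_1(x)\}$ is a minimum of two log-concave functions on $\R^{1+n}$ and hence log-concave. By Pr\'ekopa's theorem~\cite{P}, so is its integral over $x$.
\end{proof}

The extremal pairs are those for which this concave function is affine wherever $w(r)<\min\{r,1\}$. For $a,b>0$ put
\[
 \theta:=\frac b{a+b},\qquad R:=\frac{ab}{a+b}.
\]
The \emph{Laplace pair} with parameters $a,b$ is the log-concave pair $(\hat\mu_0,\hat\mu_1)$ on $\R$ with densities
\[
 \hat g_0(x):=\theta(1-\theta)\min\{e^{\theta x},e^{-(1-\theta)x}\},\qquad \hat g_1(x):=\hat g_0(x-a-b).
\]
Hats mark the quantities attached to it. Its log-likelihood ratio is $x-b$, truncated to $[-b,a]$. For $0\le x\le a+b$ one has
\begin{equation}\label{e:tails}
 \hat\mu_0([x,\infty))=\theta e^{-(1-\theta)x},\qquad \hat\mu_1((-\infty,x])=(1-\theta)e^{\theta x-b},
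\end{equation}
so that $\hat w(e^{x-b})=e^{x-b}\hat\mu_0([x,\infty))+\hat\mu_1((-\infty,x])=e^{\theta x-b}$. Thus
\begin{equation}\label{e:what}
 \hat w(r)=\min\{r,\ e^{-R}r^\theta,\ 1\},
\end{equation}
where the middle term is the minimum exactly on $[e^{-b},e^a]$. By \eqref{e:rep},
\[
 \hat\chi_0=X(a,b),\qquad\hat\chi_1=X(b,a),\qquad X(a,b):=\frac{2b\,e^a+a\,e^{-2b}}{a+2b}-1 .
\]

\begin{Theorem}[Laplace pairs are extremal]\label{t:ext}
Every point of $(0,\infty)^2$ equals $(\hat\chi_0,\hat\chi_1)$ for some Laplace pair. Every log-concave pair on $\R^n$ with $\chi_0\le\hat\chi_0$ and $\chi_1\le\hat\chi_1$ satisfies $K_p\le\hat K_p$ for all $p\in(0,1)$.
\end{Theorem}

\begin{proof}
The number $1+X(a,b)$ is the height at $0$ of the chord of the exponential function over $[-2b,a]$. Hence $X$ is strictly increasing in both variables, $X(0+,b)=0$, $X(\infty,b)=\infty$, and $X(a,b)<e^a-1$. Given $\hat\chi_0>0$, the equation $X(a,b)=\hat\chi_0$ therefore defines a continuous function $a(b)>\log(1+\hat\chi_0)$. Since
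\[
 X\bigl(b,\log(1+\hat\chi_0)\bigr)\le X(b,a(b))\le e^b-1,
\]
the middle term takes every positive value. This proves the first assertion.

The second is proved by counting sign changes, in the manner of Karlin and Novikoff~\cite{KN}. Let $\delta:=w-\hat w$. By \eqref{e:rep}, the assumptions say that
\begin{equation}\label{e:mom}
 \int_0^\infty\delta(r)\dx r\ge0,\qquad\int_0^\infty\delta(r)\,r^{-3}\dx r\ge0 .
\end{equation}
Outside $(e^{-b},e^a)$ one has $\delta\le0$. On $[-b,a]$ the function $\log w(e^s)-\log\hat w(e^s)$ is concave by Lemma~\ref{l:w} and \eqref{e:what}. So $\{\delta>0\}$ is empty or an interval $(r_1,r_2)\subset(e^{-b},e^a)$. If it is empty, \eqref{e:mom} forces $\delta=0$ and there is nothing to prove.

Otherwise consider $\Phi(u):=(p+qu^{-1/3})^{-3}$. It satisfies $\Phi(0+)=0$ and $\Phi'(u)=q\,(q+pu^{1/3})^{-4}$, so it is increasing and concave. Its secant $c_0+c_1u$ through the abscissae $r_2^{-3}$ and $r_1^{-3}$ thus has $c_0,c_1\ge0$. The secant lies below $\Phi$ between these abscissae and above $\Phi$ elsewhere. Consequently
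\[
 \bigl((p+qr)^{-3}-c_0-c_1r^{-3}\bigr)\,\delta(r)\ge0\qquad\text{for all }r>0 .
\]
Integration and \eqref{e:mom} give $\int_0^\infty(p+qr)^{-3}\delta(r)\dx r\ge0$, which is $1/K_p\ge1/\hat K_p$.
\end{proof}

\begin{Corollary}[$\PI$ for log-concave components]\label{c:sqrt}
A log-concave pair with $\chi_0,\chi_1\le\chi$ satisfies, for all $p\in(0,1)$,
\[
 \CP(\mu_p)\le\sqrt{1+3pq\chi}\;\max_i\CP(\mu_i).
\]
\end{Corollary}

\begin{proof}
Assume $\chi>0$ and take the Laplace pair with $a=b$ and $X(a,a)=\chi$. Put $v=e^{-a}$ and $z=2\sqrt{pq}\sinh(a/2)$. Then $3pq\chi=(2+v)z^2\ge2z^2$. The two half-lines on which $\hat L$ is constant, and the substitution $y=\hat L^{1/2}$ between them, give
\begin{align*}
 \frac1{\hat K_p}&=\frac{v}{2(p+qv)}+\frac{v}{2(q+pv)}+\frac{\sqrt v}2\int_{\sqrt v}^{1/\sqrt v}\frac{\dx y}{p+qy^2}\\
 &=\frac{1+v}2\cdot\frac1{1+z^2}+\frac{1-v}2\cdot\frac{\arctan z}z .
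\end{align*}
Write $z=\tan\varphi$ with $\varphi\in(0,\frac\pi2)$, and $s=\sin\varphi$. The last line is a convex combination of $\cos^2\varphi$ and the larger number $\varphi\cot\varphi$. Since $z\le\sinh(a/2)$, one has $s\le\frac{1-v}{1+v}$, that is $\frac{1-v}2\ge\frac s{1+s}$. Therefore
\[
 \frac1{\hat K_p}\ge\cos\varphi\,\frac{\cos\varphi+\varphi}{1+s}\ge\frac{\cos\varphi}{\sqrt{1+s^2}}=\frac1{\sqrt{1+2z^2}} .
\]
For the second inequality, note that $\cos\varphi+\varphi$ and $(1+s)/\sqrt{1+s^2}$ agree at $\varphi=0$, and that their derivatives in $\varphi$ are $1-s$ and $(1-s)(1+s^2)^{-3/2}\cos\varphi$. Theorem~\ref{t:ext} and Lemma~\ref{l:K} finish the proof.
\end{proof}

At the price of a universal factor, the $\chi^2$-distances may be replaced by the relative entropies $\E_1[\log L]\le\log(1+\chi_0)$ and $-\E_0[\log L]\le\log(1+\chi_1)$. The exponent $R$ that appears is their resistor average in the sense of~\cite{JS}.

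\begin{Theorem}[$\PI$ under two entropy bounds]\label{t:KL}
Let $a,b>0$, $p\in(0,1)$ and
\begin{equation}\label{e:M}
 M:=p^{1-\theta}q^\theta e^R=\bigl(p^aq^be^{ab}\bigr)^{1/(a+b)} .
\end{equation}
If a log-concave pair has $\E_1[\log L]\le a$ and $-\E_0[\log L]\le b$, and its components satisfy $\PI(1)$, then $\CP(\mu_p)\le2e\max\{1,M\}$. Conversely, there is such a pair on $\R$, even with $e^{-b}\le L\le e^a$, for which $\CP(\mu_p)\ge\frac1{64}\max\{1,M\}$.
\end{Theorem}

\begin{proof}
Let $Y$ have law $\mu_1$, let $\xi$ be an independent standard exponential variable, and put $Z=\log L(Y)-\xi$. Then $Z$ is integrable, $\E[Z]\le a$, and the distribution function of $Z$ is $\E_1[\min\{1,e^s/L\}]=w(e^s)$. So $w(e^Z)$ is uniform on $(0,1)$, and Lemma~\ref{l:w} with Jensen's inequality yields
\[
 \log w(e^a)\ge\log w(e^{\E[Z]})\ge\E[\log w(e^Z)]=-1 .
\]
Exchanging the components gives $w(e^{-b})\ge e^{-b-1}$. Hence $w\ge\hat w/e$ on $[e^{-b},e^a]$ by concavity, and elsewhere by the monotonicity of $w(r)$ and $w(r)/r$. Finally, $g_0g_1/g_p\ge\min\{pg_0,qg_1\}/(2pq)$, so that
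\[
 K_p\le\frac{2p}{w(p/q)}\le\frac{2e\,p}{\hat w(p/q)}=2e\max\{q,M,p\}.
\]
The converse is proved in Section~\ref{s:Laplace}.
\end{proof}

Theorem~\ref{t:ext} is exact for \eqref{e:K}. The passage from \eqref{e:K} to $\CP(\mu_p)$ can still lose a constant factor, because the extremal function need not saturate the Poincar\'e inequalities of the components. To find the true constant, the level sets of $f$ are treated one at a time. This takes two lemmas.

\begin{Lemma}[Product of error probabilities]\label{l:prod}
Consider a log-concave pair with $\chi_0,\chi_1\le\chi$. If a Borel set $A$ satisfies $\beta_0:=\mu_0(A)\le\frac13$ and $\beta_1:=\mu_1(A^c)\le\frac13$, then
\[
 \beta_0\,\beta_1\ge\frac1{6(1+\chi)} .
\]
\end{Lemma}

\begin{proof}
Mutual absolute continuity implies $\beta_0,\beta_1>0$. At $r_0=\beta_1/\beta_0$ one has $w(r_0)\le r_0\beta_0+\beta_1=2\beta_1$. A supporting line of $\log w(e^s)$ at $s=\log r_0$, with slope $\tau$, gives
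\[
 w(r)\le2\beta_1\,(r/r_0)^\tau\qquad\text{for all }r>0 .
\]
Exchanging the components turns this into the same statement with $(\beta_1,\beta_0,1-\tau)$ in place of $(\beta_0,\beta_1,\tau)$. So one may assume $\tau\le\frac12$. Also $\tau>0$, because $w(\infty)=1>2\beta_1$. With $m=1/\tau\ge2$, formula \eqref{e:rep} yields
\[
 1+\chi\ge2\int_0^\infty\bigl(1-2\beta_1(r/r_0)^\tau\bigr)_+\dx r=\frac{2r_0}{m+1}\,(2\beta_1)^{-m}.
\]
The right-hand side increases in $m\ge2$, since $-\log(2\beta_1)\ge\log\frac32>\frac13$. At $m=2$ it equals $1/(6\beta_0\beta_1)$.
\end{proof}

\begin{Lemma}[Isoperimetry of small sets]\label{l:small}
For every $\eta\in(0,1)$ there is $u\in(0,\frac13]$, independent of $n$, with the following property. If $\mu$ has a log-concave density on $\R^n$ and satisfies $\PI(1)$, and $F\ge0$ is bounded and Lipschitz with $\mu(F>0)\le u$, then
\[
 \int|\nabla F|\dx\mu\ge2(1-\eta)\int F\dx\mu .
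\]
\end{Lemma}

This is a form of E.~Milman's principle~\cite{Mi} that concentration implies isoperimetry under convexity. Since the constant $2$ matters here, a proof is given in the appendix.

\begin{Theorem}[Sharp asymptotics of the Poincar\'e constant]\label{t:sharp}
For every $\eta>0$ there is $C_\eta<\infty$ such that, for all $p\in(0,1)$ and $\chi>0$,
\[
 \Bigl(\frac{\pi\sqrt6}8-\eta\Bigr)\sqrt{pq\chi}-C_\eta\le\cP(p,\chi)\le\Bigl(\frac{\pi\sqrt6}8+\eta\Bigr)\sqrt{pq\chi}+C_\eta .
\]
\end{Theorem}

\begin{proof}
The lower bound is proved in Section~\ref{s:Laplace}. For the upper bound, fix $\eta\in(0,1)$, take $u$ from Lemma~\ref{l:small}, and let $f$ be Lipschitz. One may assume that all level sets of $f$ are Lebesgue null. Indeed, $f+\tau x_1$ has this property whenever $\{\partial_1f=-\tau\}$ is null, hence for all but countably many $\tau$, and one can let $\tau\to0$. After a change of sign, $\E_0[f]\le\E_1[f]$. Put
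\[
 t_0:=\E_0[f]+\sqrt{\var_0[f]/u},\qquad t_1:=\E_1[f]-\sqrt{\var_1[f]/u}.
\]
By Chebyshev's inequality, $\mu_0(f>t_0)\le u$ and $\mu_1(f<t_1)\le u$. The key estimate is
\begin{equation}\label{e:key}
 pq\,(t_1-t_0)_+^2\le\frac{\pi\sqrt{6pq(1+\chi)}}{8(1-\eta)^2}\,\cE_p[f].
\end{equation}

To prove it, assume $t_0<t_1$ and set $y_0(t):=p\,\mu_0(f>t)$ and $y_1(t):=q\,\mu_1(f<t)$. Lemma~\ref{l:prod} shows that
\[
 y_0(t)\,y_1(t)\ge c^2:=\frac{pq}{6(1+\chi)}\qquad\text{for }t\in(t_0,t_1).
\]
Let $\Psi:=1/(y_0+y_1)\le1/(2c)$ on this interval and $\Psi:=0$ elsewhere. The functions $F_0=\int_{-\infty}^f\Psi\dx t$ and $F_1=\int_f^\infty\Psi\dx t$ are bounded and Lipschitz, with $|\nabla F_i|=\Psi(f)|\nabla f|$ almost everywhere and $\mu_i(F_i>0)\le u$. By Fubini's theorem,
\[
 p\E_0[F_0]+q\E_1[F_1]=\int\Psi\,(y_0+y_1)\dx t=t_1-t_0 .
\]
Lemma~\ref{l:small} for each component, followed by the Cauchy--Schwarz inequality, gives
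\[
 2(1-\eta)(t_1-t_0)\le\int\Psi(f)|\nabla f|\dx\mu_p\le\bigl(\E_p[\Psi(f)^2]\;\cE_p[f]\bigr)^{1/2}.
\]
Now $\Psi\le y_0/(y_0^2+c^2)$, and $y_0(f)$ is uniform on $(0,p)$ under $\mu_0$. Hence
\[
 p\E_0[\Psi(f)^2]\le\int_0^\infty\frac{y^2}{(y^2+c^2)^2}\dx y=\frac\pi{4c}.
\]
The same bound holds for $q\E_1[\Psi(f)^2]$, by using $y_1$. So $\E_p[\Psi(f)^2]\le\pi/(2c)$, and \eqref{e:key} follows.

The rest of the mean-difference is of lower order, because
\[
 pq\bigl(\sqrt{\var_0[f]}+\sqrt{\var_1[f]}\bigr)^2\le p\var_0[f]+q\var_1[f]\le\cE_p[f].
\]
Thus \eqref{e:split} and Young's inequality lead to
\[
 \var_p[f]\le(1+\eta)\,pq\,(t_1-t_0)_+^2+\Bigl(1+\frac{1+\eta^{-1}}u\Bigr)\cE_p[f].
\]
Insert \eqref{e:key} and $\sqrt{pq(1+\chi)}\le\sqrt{pq\chi}+1$. As $\eta$ was arbitrary, the upper bound follows.
\end{proof}

\section{Log-Sobolev inequality}\label{s:LSI}

The counterpart of \eqref{e:split} is the following estimate from \cite[Section 3]{S}, see also~\cite{CM}. It holds for every two-component mixture and comes from the optimal log-Sobolev inequality on two points:
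\begin{equation}\label{e:ent}
 \Ent_p[f^2]\le p\Ent_0[f^2]+q\Ent_1[f^2]+pq\,\lambda_p\bigl(\var_0[f]+\var_1[f]+(\E_0[f]-\E_1[f])^2\bigr).
\end{equation}
Bounding $\var_0[f]$ by $\cE_0[f]$ produces the term $\lambda_p$ in \eqref{e:old}. To do better, most of the mass of the lighter component is transported to the heavier one, and the remainder is controlled by its entropy.

Transport estimates of the mean-difference go back to \cite[Section 4.6]{CM} and~\cite{MS}. The closest precedent for the next lemma is \cite[Proposition 4]{V}, where the Jacobian inequality is used in a similar way for a Gaussian measure and a tilt of it.

\begin{Lemma}[Transport on a good event]\label{l:transport}
Let $(Y_0,Y_1)$ be the optimal coupling of a log-concave pair for the quadratic cost. For $\ell,\rho>0$ let
\[
 G:=\bigl\{L(Y_1)\le e^\ell,\ L(Y_0)\ge e^{-\ell},\ |Y_1-Y_0|\le\rho\bigr\}.
\]
Then every Lipschitz function $f$ satisfies
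\[
 \E\bigl[(f(Y_1)-f(Y_0))^2\,\mathbf 1_G\bigr]\le\frac{16\rho^2e^{\ell/2}}{\ell^2\sqrt{pq}}\;\cE_p[f].
\]
\end{Lemma}

\begin{proof}
Fix $t\in(0,1)$ and let $Y_t=(1-t)Y_0+tY_1$. By McCann~\cite{Mc}, $Y_1=\nabla\psi(Y_0)$ for a convex function $\psi$, and $Y_t$ has a density $h_t$. Moreover, with the Alexandrov Hessian $B=\nabla^2\psi(Y_0)\ge0$, almost surely
\[
 g_0(Y_0)=g_1(Y_1)\det B=h_t(Y_t)\det\bigl((1-t)\mathrm{Id}+tB\bigr).
\]
The last determinant is at least $(\det B)^t$, whence $h_t(Y_t)\le g_0(Y_0)^{1-t}g_1(Y_1)^t$. By log-concavity, $g_i(Y_t)\ge g_i(Y_0)^{1-t}g_i(Y_1)^t$ for $i=0,1$. Therefore
\[
 h_t(Y_t)\le g_0(Y_t)\,L(Y_1)^t\qquad\text{and}\qquad h_t(Y_t)\le g_1(Y_t)\,L(Y_0)^{-(1-t)} .
\]
On $G$ this gives $h_t(Y_t)\le m(t)\,g_p(Y_t)$, where $m(t):=\min\{e^{t\ell}/p,\ e^{(1-t)\ell}/q\}$. Hence
\[
 \E\bigl[|\nabla f(Y_t)|^2\,\mathbf 1_G\bigr]\le\int_{\{h_t\le m(t)g_p\}}|\nabla f|^2h_t\dx x\le m(t)\,\cE_p[f].
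\]
Almost surely, $f$ is differentiable at $Y_t$ for almost every $t$. So $|f(Y_1)-f(Y_0)|\le\rho\int_0^1|\nabla f(Y_t)|\dx t$ on $G$. The claim follows from Minkowski's inequality and $\int_\R\sqrt{m(t)}\dx t=\frac4\ell\bigl(e^\ell/(pq)\bigr)^{1/4}$.
\end{proof}

\begin{Theorem}[$\LSI$ for log-concave components]\label{t:LSI}
For all $p\in(0,1)$ and $\chi\ge2$,
\[
 \cS(p,\chi)\asymp\frac{\lambda_p}{\log\bigl(1+\log\chi/\sqrt{pq\chi}\bigr)} .
\]
The lower bound is attained by pairs on $\R^2$.
\end{Theorem}

\begin{proof}
By symmetry, let $p\le\frac12$. Put
\begin{equation}\label{e:par}
 D:=\log(1+\chi)\ge1,\qquad P:=\log\frac1p,\qquad\varepsilon:=\frac{e^{(D-P)/2}}D,\qquad k:=\log\Bigl(1+\frac1\varepsilon\Bigr).
\end{equation}
Since $\lambda_p\asymp P$ and $\varepsilon\asymp\sqrt{pq\chi}/\log\chi$, the assertion is that $\cS(p,\chi)\asymp P/k$. The lower bound is proved in Section~\ref{s:product}.

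For the upper bound, note first that $De^{-D/2}\le1$. So $k\le\log(1+e^{P/2})\le2P$, and therefore $p\le1/P\le2/k$. The main step is to show that
\begin{equation}\label{e:trace}
 p\E_0[f^2]\lesssim\frac1k\,\cE_p[f]\qquad\text{for bounded Lipschitz $f$ with }\E_1[f]=0 .
\end{equation}

Let $j:=4+k/3$, and use Lemma~\ref{l:transport} with $\ell=D+j$ and $\rho^2=2De^j$. The inequality $\LSI(1)$ for $\mu_0$ implies Talagrand's inequality~\cite{OV,BGL01}, which here reads
\[
 \E\bigl[|Y_1-Y_0|^2\bigr]\le2\E_1[\log L]\le2D .
\]
Furthermore, $\E[L(Y_1)]=1+\chi_0\le e^D$ and $\E[1/L(Y_0)]=1+\chi_1\le e^D$. By Markov's inequality, $G^c$ has probability at most $3e^{-j}$. The entropy inequality $\E[UV]\le\Ent[U]+\E[U]\log\E[e^V]$, with $U=f(Y_0)^2$ and $V=j\mathbf 1_{G^c}$, gives
\[
 \E\bigl[f(Y_0)^2\,\mathbf 1_{G^c}\bigr]\le\frac1j\Ent_0[f^2]+\frac{\log4}j\E_0[f^2]\le\frac2j\,\cE_0[f]+\frac12\E_0[f^2].
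\]
On $G$ use $f(Y_0)^2\le2f(Y_1)^2+2(f(Y_1)-f(Y_0))^2$. Here $\E_1[f^2]\le\cE_1[f]$, as $\LSI(1)$ implies $\PI(1)$. Adding the two parts and absorbing $\frac12\E_0[f^2]$ yields
\[
 \E_0[f^2]\le\frac4j\,\cE_0[f]+4\,\cE_1[f]+\frac{128\,e^{D/2+3j/2}}{D\sqrt{pq}}\,\cE_p[f].
\]
Since $q\ge\frac12$, it follows that
\[
 p\E_0[f^2]\lesssim\Bigl(\frac1k+p+\varepsilon e^{k/2}\Bigr)\cE_p[f].
\]
Finally, $\varepsilon=1/(e^k-1)$, so $\varepsilon e^{k/2}=1/(2\sinh(k/2))\le1/k$. This proves \eqref{e:trace}.

For general $f$, apply \eqref{e:trace} to $f-\E_1[f]$. Its second moment under $\mu_0$ is $\var_0[f]+(\E_0[f]-\E_1[f])^2$. Together with $q\var_1[f]\le\cE_p[f]$, inequality \eqref{e:ent} becomes
\[
 \Ent_p[f^2]\lesssim\Bigl(1+\frac Pk+pP\Bigr)\cE_p[f]\lesssim\frac Pk\,\cE_p[f].\qedhere
\]
\end{proof}

\begin{Remark}\label{r:regimes}
For large $\chi$ and $p\le\frac12$, the theorem contains the following regimes:
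\[
 \cS(p,\chi)\asymp
 \begin{cases}
  \lambda_p\sqrt{p\chi}/\log\chi,& p\ge(\log\chi)^2/\chi,\\
  \log\chi/\log\log\chi,& p=1/\chi,\\
  1,& p\le1/\chi^2 .
 \end{cases}
\]
At $p=1/\chi$ the Poincar\'e constant is at most $2$, so the two constants separate there. Moreover,
\[
 \sup_{0<p<1}\cS(p,\chi)\asymp\frac{\sqrt\chi}{\log\chi}\qquad\text{for }\chi\ge2,
\]
to be compared with the bound of order $\chi\log\chi$ from~\cite{CCN}, which needs no convexity. The lower bound is the case $p=\frac12$. For the upper bound put $y=De^{-D/2}\le1$. Concavity of the logarithm gives $k=\log(1+ye^{P/2})\ge y\log(1+e^{P/2})\ge yP/2$.
\end{Remark}

\section{Examples}\label{s:ex}

The first example shows that log-concavity cannot be dropped from \eqref{e:mainP}. The other two complete the proofs of Theorems~\ref{t:KL}, \ref{t:sharp} and~\ref{t:LSI}. Dilating both components by the same factor multiplies all Poincar\'e constants by its square and leaves the $\chi^2$-distances and relative entropies unchanged. In the first two examples it is therefore enough to estimate $\CP(\mu_p)/\max_i\CP(\mu_i)$.

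\subsection{Mixture of two measures with a common bottleneck}\label{s:neck}

For $m,\delta\in(0,1)$ let $\nu_m$ have density $(1-\delta)m$ on $[-1,0]$, density $\delta$ on $[0,1]$, and density $(1-\delta)(1-m)$ on $[1,2]$. Fix $m$ and let $\delta\to0$. A function with $\cE_{\nu_m}[f]=\delta$ oscillates by $O(\sqrt\delta)$ on each outer interval and by at most $1$ on the middle one. Its variance is thus at most $m(1-m)+o(1)$, with equality for $f(x)=\min\{x_+,1\}$. Hence $\delta\,\CP(\nu_m)\to m(1-m)$.

Given $\chi>0$, choose $m$ with $(1-2m)^2=\chi\,m(1-m)$. Take $\mu_0=\nu_m$ and $\mu_1=\nu_{1-m}$. Then $\chi_0=\chi_1=(1-\delta)\chi$ and $\mu_p=\nu_{m'}$ with $m'=pm+q(1-m)$. Consequently
\[
 \frac{\CP(\mu_p)}{\max_i\CP(\mu_i)}\longrightarrow\frac{m'(1-m')}{m(1-m)}=1+pq\chi .
\]
So without log-concavity the first bound in \eqref{e:old} is exact for every $p$ and $\chi$.

\subsection{Mixture of two Laplace measures}\label{s:Laplace}

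Consider the Laplace pair with parameters $a,b$. Hardy's inequality
\[
 \int_0^\infty(f(x)-f(0))^2e^{-sx}\dx x\le\frac4{s^2}\int_0^\infty f'(x)^2e^{-sx}\dx x,\qquad s>0,
\]
applied on both sides of the mode, gives $\CP(\hat\mu_i)\le4/\min\{\theta,1-\theta\}^2$.

Suppose that $M$ from \eqref{e:M} exceeds $1$, and let $T=\frac12\log M$. The point $x_*=b+\log(p/q)$ satisfies $e^{-(1-\theta)x_*}=q/M$ and $e^{\theta x_*-b}=p/M$. Let
\[
 J:=\Bigl[x_*-\frac T{1-\theta},\ x_*+\frac T\theta\Bigr].
\]
At its left endpoint $e^{-(1-\theta)x}=qM^{-1/2}<1$, and at its right endpoint $e^{\theta x-b}=pM^{-1/2}<1$. So $J\subset[0,a+b]$, and on $J$
\[
 \hat g_p(x_*+y)=\theta(1-\theta)\,\frac{pq}M\,\bigl(e^{-(1-\theta)y}+e^{\theta y}\bigr).
\]
Let $f$ equal $0$ to the left of $J$ and $1$ to the right of $J$, with $f'$ proportional to $1/\hat g_p$ on $J$. Its energy is $(\int_J1/\hat g_p\dx x)^{-1}$. By \eqref{e:tails}, its mean-difference is at least $1-M^{-1/2}$. Hence \eqref{e:split} gives
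\begin{equation}\label{e:lowP}
 \frac{\CP(\hat\mu_p)}{\max_i\CP(\hat\mu_i)}\ge\frac{\min\{\theta,1-\theta\}^2}{4\theta(1-\theta)}\,(1-M^{-1/2})^2\,M\int_{-T/(1-\theta)}^{T/\theta}\frac{\dx y}{e^{-(1-\theta)y}+e^{\theta y}} .
\end{equation}

Bounding the denominator by twice its larger term shows that the integral is at least $(1-M^{-1/2})/(2\theta(1-\theta))$. The ratio is therefore at least $\frac18(1-M^{-1/2})^3M$, which is at least $M/64$ for $M\ge4$. For $M<4$, two identical Gaussian components have ratio $1$. This completes the proof of Theorem~\ref{t:KL}.

Now take $a=b$ with $X(a,a)=\chi$. Then $\theta=\frac12$ and $M^2=pq\,e^a\ge\frac32pq\chi$. As $M\to\infty$, the integral in \eqref{e:lowP} tends to $\int_\R(2\cosh(y/2))^{-1}\dx y=\pi$. Thus, as $pq\chi\to\infty$,
\[
 \cP(p,\chi)\ge\Bigl(\frac\pi4-o(1)\Bigr)M\ge\Bigl(\frac{\pi\sqrt6}8-o(1)\Bigr)\sqrt{pq\chi}.
\]
This completes the proof of Theorem~\ref{t:sharp}.

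\subsection{Mixture of two exponential--Gaussian products}\label{s:product}

It remains to show that $\cS(p,\chi)\gtrsim P/k$ for $p\le\frac12$, in the notation \eqref{e:par}. In the example, one coordinate carries an exponential barrier. The second coordinate makes this barrier high in a region that may be rare under $\mu_0$.

Two identical standard Gaussian components on $\R^2$ give $\cS\ge1$, so one may assume $k\le P/1000$. From $k\ge\log(1/\varepsilon)\ge(P-D)/2$ it follows that $P\le2D$, and so $k\le D/500$. Moreover $D>8$, since otherwise $k\ge\log(1+e^{-4})>8/500$. Put
\[
 \sigma:=\sqrt{2k},\qquad a:=D-2k,\qquad h:=\frac{D-P}2+k .
\]
These numbers satisfy
\begin{equation}\label{e:h}
 e^h=D(1+\varepsilon)>8,\qquad 2<h\le a,\qquad e^{-a-2\sigma^2}=p\,e^{-2h}.
\end{equation}
Let $\nu_0$ and $\nu_1$ have densities $e^{-x}/N$ and $e^{x-a}/N$ on $[0,a]$, where $N=1-e^{-a}$. In the variables $(x,z)$ define
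\[
 \mu_0:=\nu_0\otimes\cN(0,1),\qquad\mu_1:=\nu_1\otimes\cN(-\sigma,1).
\]
The Euclidean coordinates are taken to be $(x/\sqrt{2a},\,z)$, so that $|\nabla f|^2=2a(\partial_xf)^2+(\partial_zf)^2$.

This pair is log-concave. The densities of $\nu_0$ and $\nu_1$ differ by a factor of at most $e^a$, so $1+\chi_i\le e^ae^{\sigma^2}=1+\chi$. To check $\LSI(1)$, condition the standard Gaussian measure on $\R^2$ on the disc $|y|^2\le2a$. The result satisfies $\LSI(1)$ by the Bakry--\'Emery criterion on convex domains (see \cite[Appendix]{S}). Its image under $y\mapsto|y|^2/2$ is $\nu_0$, and this map is $\sqrt{2a}$-Lipschitz on the disc. Hence $\nu_0$ and its reflection $\nu_1$ satisfy $\LSI(1)$ in the coordinate $x/\sqrt{2a}$. By tensorization, so do $\mu_0$ and $\mu_1$.

The test function is
\[
 f(x,z):=\min\{1,(h-x)_+\}\;e^{\sigma z-\sigma^2}.
\]
The square of its second factor has mean $1$ under $\cN(0,1)$ and mean $e^{-2\sigma^2}$ under $\cN(-\sigma,1)$. Since $h>2$,
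\[
 Z:=\E_p[f^2]\ge p\,\nu_0([0,1])\ge\frac p{2N}.
\]
Clearly $\E_p[(\partial_zf)^2]=\sigma^2Z$. By \eqref{e:h},
\[
 \E_p[(\partial_xf)^2]\le\frac1N\Bigl(p\,(e-1)e^{-h}+e^{-2\sigma^2}e^{h-a}\Bigr)=\frac{p\,e^{1-h}}N\le\frac{2e}{D(1+\varepsilon)}\,Z .
\]
As $a\le D$ and $1/(1+\varepsilon)\le\log(1+1/\varepsilon)=k$, this gives
\[
 \cE_p[f]\le(2+4e)\,kZ\le13\,kZ .
\]
On the other hand, $f$ lives on a small set. By \eqref{e:h} and $k\le P/1000$,
\[
 \mu_p(f\ne0)\le p+e^{h-a}=p+p\,e^{4k-h}\le\tfrac98\,p^{0.99}\le\sqrt p .
\]
Jensen's inequality then yields $\Ent_p[f^2]\ge-Z\log\mu_p(f\ne0)\ge PZ/2$. Altogether $\CLS(\mu_p)\ge P/(52k)$, which completes the proof of Theorem~\ref{t:LSI}.

\appendix
\section{Needle decomposition and isoperimetry of small sets}

The proof of Lemma~\ref{l:small} follows Klartag's localization approach~\cite{K} to the results of E.~Milman. Let $\mu^+(A):=\liminf_{t\downarrow0}(\mu(A_t)-\mu(A))/t$, where $A_t$ is the $t$-neighborhood of $A$. Four known results are used.

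\begin{enumerate}
\item[(a)] \emph{Needle decomposition} \cite[Theorems 1.2 and 1.5]{K}, applied to $\mathbf 1_A-v$. Let $\mu$ have a smooth positive log-concave density on $\R^n$, $n\ge2$, and let $\mu(A)=v\in(0,1)$. Then there are a $1$-Lipschitz function $U$ and a disintegration $\mu=\int\mu_I\,\nu(\mathrm dI)$ into probability measures with the following properties for $\nu$-almost every $I$. The set $I$ is an interval of a line, $U$ is an arclength parameter on $I$, the measure $\mu_I$ has a smooth log-concave density on $I$, and $\mu_I(A)=v$.
\item[(b)] \emph{Exponential integrability} \cite{BL}. For each $\kappa\in(0,2)$ there is a constant $C_\kappa$, depending only on $\kappa$, such that $\int e^{\kappa|U|}\dx\mu\le C_\kappa$ whenever $\mu$ satisfies $\PI(1)$ and $U$ is $1$-Lipschitz with mean zero.
\item[(c)] \emph{Isoperimetry on the line} \cite{B}. For a log-concave measure on $\R$, the smallest boundary measure among sets of given measure is attained by a half-line.
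\item[(d)] \emph{Co-area inequality} \cite{BH}. If $\mu$ is absolutely continuous and $F$ is Lipschitz, then $\int|\nabla F|\dx\mu\ge\int_\R\mu^+(F>t)\dx t$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{l:small}]
Suppose first that $n\ge2$ and that the density is smooth and positive. Let $\mu(A)=v\in(0,\frac12)$, apply (a), and center $U$. Fix $\kappa\in(0,2)$ and $\delta\in(0,1)$. By (b) and Markov's inequality, the needles with
\[
 \int e^{\kappa|U|}\dx\mu_I\le C:=C_\kappa/\delta
\]
have $\nu$-measure at least $1-\delta$.

Parametrize such a needle by $U$. Let $m$ be the median, and define $x_v>m$ by $\mu_I(U>x_v)=v$. Then $v\le Ce^{-\kappa x_v}$ and $\frac12\le Ce^{\kappa m}$, so $\kappa(x_v-m)\le\log(2C^2/v)$. The function $x\mapsto-\log\mu_I(U>x)$ is convex. Hence the density at $x_v$ is at least
\[
 v\,\frac{\log(1/(2v))}{x_v-m}\ge\kappa v\,\frac{\log(1/(2v))}{\log(2C^2/v)} .
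\]
The same holds at the lower $v$-quantile. The set $A_t\cap I$ contains the $t$-neighborhood of $A\cap I$ in $I$, so (c) and Fatou's lemma give
\[
 \mu^+(A)\ge(1-\delta)\,\kappa\,\frac{\log(1/(2v))}{\log(2C^2/v)}\;\mu(A).
\]
Choose $\kappa$ and $\delta$ with $(1-\delta)\kappa>2(1-\eta)$. Then there is $u\in(0,\frac14)$, depending only on $\eta$, such that $\mu^+(A)\ge2(1-\eta)\mu(A)$ whenever $\mu(A)\le2u$. By (d), the asserted inequality holds for all $F$ with $\mu(F>0)\le2u$.

For general $\mu$, take the product with a standard Gaussian measure if $n=1$. Let $Y$ have law $\mu$ and let $\Gamma$ be an independent standard Gaussian vector. For $\tau\in(0,1)$, the law of $\sqrt{1-\tau}\,Y+\sqrt\tau\,\Gamma$ has a smooth positive log-concave density. It satisfies $\PI(1)$, being a $1$-Lipschitz image of the product of the two laws. It converges to $\mu$ in total variation as $\tau\to0$. Since $F$, $|\nabla F|$ and $\mathbf 1_{\{F>0\}}$ are bounded, the inequality passes to the limit whenever $\mu(F>0)\le u$.
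\end{proof}

\begin{thebibliography}{99}\small
\bibitem{B} S.~G. Bobkov, Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24 (1996), 35--48.
\bibitem{BGL01} S.~G. Bobkov, I. Gentil and M. Ledoux, Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80 (2001), 669--696.
\bibitem{BH} S.~G. Bobkov and C. Houdr\'e, Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25 (1997), 184--205.
\bibitem{BL} S.~G. Bobkov and M. Ledoux, Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107 (1997), 383--400.
\bibitem{CM} D. Chafa\"i and F. Malrieu, On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 72--96.
\bibitem{CCN} H.-B. Chen, S. Chewi and J. Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281 (2021), 109236; arXiv:2102.11476.
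\bibitem{JS} D.~H. Johnson and S. Sinanovi\'c, Symmetrizing the Kullback--Leibler distance. Technical report, Rice University, 2001.
\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities. \emph{Pacific J. Math.} 13 (1963), 1251--1279.
\bibitem{K} B. Klartag, Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249 (2017), no.~1180; arXiv:1408.6322.
\bibitem{MR} N. Madras and D. Randall, Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12 (2002), 581--606.
\bibitem{Mc} R.~J. McCann, A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997), 153--179.
\bibitem{MS} G. Menz and A. Schlichting, Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42 (2014), 1809--1884.
\bibitem{Mi} E. Milman, Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.} 154 (2010), 207--239.
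\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000), 361--400.
\bibitem{P} A. Pr\'ekopa, On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{RW} M.~D. Reid and R.~C. Williamson, Information, divergence and risk for binary experiments. \emph{J. Mach. Learn. Res.} 12 (2011), 731--817.
\bibitem{S} A. Schlichting, Poincar\'e and log-Sobolev inequalities for mixtures. \emph{Entropy} 21 (2019), 89; arXiv:1812.06464.
\bibitem{V} R. Vence-Nogueira, The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\bibitem{W} H.~S. Witsenhausen, On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28 (1975), 100--113.
\end{thebibliography}

\end{document}
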